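\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title[Stochastic gradient with energy and averaging]
{Stochastic gradient with energy and averaging: the learning rate threshold under persistent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Convergence bounds for the energy-stable methods AEGD and SGEM are useful only while the energy variable has not run out. Liu and Tian [SGEM: stochastic gradient with energy and momentum. arXiv:2208.02208] conjectured that the energy survives when the base learning rate is below a threshold. We determine the order of the best threshold that any momentum rule can have. It is $c/(\sigma^2\log R)$, where $c$ is the energy shift, $\sigma$ is the noise level and $R$ is the radius of the problem. Below this order, a method that combines energy with gradient averaging keeps its energy bounded below for all time with high probability. It then attains the nonconvex rate of tuned SGD up to logarithms, at a constant learning rate and under persistent noise. Above this order, every shift-equivariant gradient estimator stalls on some one-dimensional convex problem. With a simple energy limiter, our method converges almost surely for every constant learning rate. SGEM itself has no threshold, and we characterize the regular schedules that make it converge.
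\end{abstract}

\maketitle

\section{Introduction}

This paper concerns energy-stable gradient methods for the stochastic problem
\begin{equation}\label{opt}
\min_{\theta\in\R^n} f(\theta):=\E_\xi[f(\theta;\xi)],
\end{equation}
where the sample losses $f(\theta;\xi)$ are nonnegative and $f$ is smooth but possibly nonconvex.

Let $g_t=\nabla f(\theta_t;\xi_t)$. Stochastic gradient descent (SGD) suppresses the noise in $g_t$ by sending its learning rate to zero, classically under the conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ of \cite{RM51}. The methods AEGD \cite{LT20} and SGEM \cite{LT22} keep a base learning rate $\eta$ fixed and leave the adaptation to an energy variable $r$. Coordinate by coordinate,
\begin{equation}\label{base0}
r_{t+1}=\frac{r_t}{1+2\eta v_t^2},\qquad \theta_{t+1}=\theta_t-2\eta r_{t+1}v_t .
\end{equation}
Here $v_t$ is a normalized stochastic gradient in AEGD, and a normalized momentum in SGEM. The energy is nonincreasing for every $\eta$ and every $v_t$, a property called unconditional energy stability.

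The energy also multiplies the step, so the method stops if the energy decays too fast. Accordingly, the convergence bound in \cite[Theorem 3]{LT22} depends on $r_T$, which is bounded below there for all time only in the absence of noise. That paper ends with three questions.
\begin{itemize}
\item[(i)] Is there a threshold $\eta^*$ below which $r_T$ has a positive limit, or at least decays more slowly than $1/\sqrt T$?
\item[(ii)] Can a limiter control the decay of the energy?
\item[(iii)] Can the benefit of momentum be seen in the theory?
\end{itemize}

There is a basic obstacle to (i). By (\ref{base0}), a positive limit requires $\sum\|v_t\|^2<\infty$. But any weighted average of $t$ independent errors of variance $\sigma^2$ has variance at least $\sigma^2/t$, and this is not summable. We show that feedback can overcome the obstacle, because the iterates can move so that the true gradients cancel the accumulated noise. We keep (\ref{base0}) and take
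\begin{equation}\label{new}
v_t=\frac{(1-b_t)\bar g_t+b_tg_t}{2\sqrt c},\qquad
\bar g_t=\frac1t\sum_{j=1}^tg_j,\qquad b_t=\frac1{\sqrt t\,\log(8t)},
\end{equation}
where $c>0$ is the energy shift. We refer to this method as SGEA, for Stochastic Gradient with Energy and Averaging. On a problem of radius $R$, the cancellation sets in after polynomially many steps in $R$. Until then the noise lowers $\log r_t$ by an amount of order $\eta\sigma^2c^{-1}\log R$, and no estimator can avoid this cost.

Our contributions are the following.
\begin{itemize}
\item For $\eta\lesssim\min\{1/L,\,c/(\sigma^2\log R)\}$, where $L$ is the smoothness constant, SGEA keeps a quarter of its energy forever with high probability. Its mean squared gradient is $O(\log^2T/\sqrt T)$, with dimension-free constants (Theorem \ref{thm1}).
\item The order $c/(\sigma^2\log R)$ is optimal among all shift-equivariant gradient estimators, including nonlinear ones with unlimited memory (Theorem \ref{thm2}). For SGEM with a fixed momentum factor, the answer to (i) is negative.
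\item With an energy limiter, SGEA has a positive limiting energy and the same rate almost surely, for every $\eta>0$ and $c>0$ (Theorem \ref{thm3}).
\item For SGEM with regular variable parameters, we give necessary and sufficient conditions for convergence (Theorem \ref{thm4}). They force the momentum factor to tend to one, so momentum cannot be dispensed with.
\end{itemize}

{\bf Related works.}
With exact gradients, positive lower bounds for the energy are proved in \cite{LT20,LT22b,LN23,FL25}. With noise, the estimates in \cite[Appendix A]{LT22} and \cite[Theorem A.4]{ZM24} contain a loss of order $\sigma\sqrt{\eta T}$, and so do not cover a fixed $\eta$ on an infinite horizon.

The numerator in (\ref{new}) is an instance of quasi-hyperbolic momentum \cite{MY19}. The convergence theorems for that family in \cite{GL19} require $\sum\eta_t^2<\infty$. Heavy ball methods with polynomial memory are studied in \cite{GP18}, and long memory is combined with a fresh gradient for least squares in \cite{FE25}. Constant steps without a noise floor are obtained in \cite{AM19} for quadratic objectives, and in \cite{LM22} for strongly convex objectives with two gradient evaluations per sample.

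Several ingredients of our proofs are known. The mechanical Lyapunov function is standard for momentum methods \cite{GP18,LT22b}, and the fresh gradient acts as the Hessian-driven damping of \cite{AA02}. Our summation by parts is a finite-time virial identity, akin to the stationary relations in \cite{Y19}. The limiter behaves like a generalized AdaGrad step size \cite{LO19} once it is active. The sufficiency part of Theorem \ref{thm4} uses the usual tracking estimate for moving averages, as in \cite{GX21}.

Section \ref{review} recalls AEGD and SGEM and defines the class of methods considered. Section \ref{alg-sec} presents SGEA, and Section \ref{results} states the results. Complete proofs are in the appendices.

{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $x_{t,i}$ for coordinate $i$ of $x_t$. Throughout,
\begin{gather*}
f^*=\inf f,\qquad u_t=\nabla f(\theta_t),\qquad \zeta_t=g_t-u_t,\\
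d_t=\theta_{t+1}-\theta_t,\qquad S_T=\eta_1+\dots+\eta_T .
\end{gather*}
A quantity with index $t$ is predictable if it is determined by $\xi_1,\dots,\xi_{t-1}$. The letter $C$ denotes absolute constants.

\section{Review of AEGD and SGEM}\label{review}

With deterministic learning rates $\eta_t>0$, the base update of \cite{LT20} is
\begin{equation}\label{base}
r_{t+1,i}=\frac{r_{t,i}}{1+2\eta_tv_{t,i}^2},\qquad
\theta_{t+1,i}=\theta_{t,i}-2\eta_tr_{t+1,i}v_{t,i}.
\end{equation}
Put $\tilde F_t=\sqrt{f(\theta_t;\xi_t)+c}$. SGEM starts from $r_{1,i}=\tilde F_1$ and uses $v_t=m_t/(2\tilde F_t)$, with the bias-corrected momentum
\begin{equation}\label{ema}
m_t=\frac{1-\beta}{1-\beta^t}\sum_{j=1}^t\beta^{t-j}g_j .
\end{equation}
AEGD is the case $\beta=0$. The bias correction makes the weights sum to one. We take this property as the definition of a momentum rule.

\begin{definition}\label{def}
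A \emph{momentum rule} is a sequence of measurable maps $m_t=\Phi_t(g_1,\dots,g_t)$ that are shift-equivariant:
$$
\Phi_t(g_1+h,\dots,g_t+h)=\Phi_t(g_1,\dots,g_t)+h\qquad(h\in\R^n).
$$
An \emph{energy method} is (\ref{base}) with $v_t=m_t/(2D_t)$ and $r_{1,i}=D_1$. The normalizer $D_t$ may be any measurable function of the observations up to time $t$ with $\sqrt c\le D_t\le\max_{j\le t}\tilde F_j$.
\end{definition}

A rule is called \emph{linear} if $m_t=\sum_{j\le t}a_{t,j}g_j$ with deterministic convex weights. In that case we set $V_t=\sum_ja_{t,j}^2\ge1/t$. For other rules we set $V_t=1/t$. Examples include moving averages, their mixtures, medians and trimmed means. Some condition like equivariance is needed for $\eta$ to have a meaning, since otherwise a learning rate schedule could be hidden in the scale of $m_t$.

\section{AEGD with averaging}\label{alg-sec}

SGEA differs from SGEM in two places. First, it lets $\beta\to1$ in (\ref{ema}), which gives the running mean $\bar g_t$, and puts a vanishing extra weight on the newest gradient. Second, it uses the constant normalizer $\sqrt c$. The memory and the order of the cost per step are unchanged.

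\begin{algorithm}
\caption{SGEA, with an optional energy limiter}
\label{alg}
\begin{algorithmic}[1]
\State Input: $\theta_1$; constants $\eta>0$ and $c>0$.
\State Set $\bar g_0=0$ and $r_{1,i}=\sqrt c$ for all $i$.
\For{$t=1,2,\dots$}
\State $g_t=\nabla f(\theta_t;\xi_t)$ and $\bar g_t=\bar g_{t-1}+(g_t-\bar g_{t-1})/t$
\State $m_t=(1-b_t)\bar g_t+b_tg_t$, where $b_t=1/(\sqrt t\log(8t))$
\State $\phi_t=1$, or $\phi_t=\min\{1,4\min_ir_{t,i}/\sqrt c\}$ if the limiter is used
\State $v_t=\phi_tm_t/(2\sqrt c)$
\State Update $r$ and $\theta$ by (\ref{base}) with $\eta_t=\eta$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
(i) Without the limiter, SGEA is an energy method. The weight of each single gradient decays, but a constant gradient gives $m_t=g_t$ at all times.\\
(ii) The limiter is inactive as long as every coordinate retains a quarter of its initial energy.\\
(iii) The constant normalizer is deliberate. Appendix \ref{pf4} shows that dividing a long moving average by the current $\tilde F_t$ can exhaust the energy.
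\end{remark}

\section{Theoretical results}\label{results}

\subsection{Unconditional energy stability}
The following identities from \cite{LT20} hold for any $v_t$. In particular they hold for Algorithm \ref{alg}, with or without the limiter.

\begin{lemma}\label{lem0}
The update (\ref{base}) satisfies
\begin{equation}\label{id}
\begin{gathered}
r_{t,i}-r_{t+1,i}=-v_{t,i}d_{t,i}\ge0,\\
d_{t,i}^2/\eta_t=2r_{t+1,i}(r_{t,i}-r_{t+1,i})\le r_{t,i}^2-r_{t+1,i}^2 .
\end{gathered}
\end{equation}
Hence $r_i^*=\lim_tr_{t,i}$ exists, and for $0\le s<T$,
\begin{equation}\label{len}
\sum_{t=s+1}^T|d_{t,i}|\le r_{s+1,i}\sqrt{S_T}.
\end{equation}
\end{lemma}
\begin{proof}
The equalities follow from $r_{t,i}-r_{t+1,i}=2\eta_tr_{t+1,i}v_{t,i}^2$. Summation and the Cauchy--Schwarz inequality give (\ref{len}).
\end{proof}

\subsection{Convergence analysis}

\begin{assumption}\label{asp}
The sample losses are nonnegative, and:
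\begin{enumerate}
\item ({\bf Smoothness}) $\nabla f$ is $L$-Lipschitz.
\item ({\bf Sampling}) The $\xi_t$ are independent copies of $\xi$, and $\E_{\xi_t}[g_t]=\nabla f(\theta_t)$.
\item ({\bf Bounded noise}) $\|\zeta_t\|\le\sigma$ for some $\sigma>0$.
\end{enumerate}
\end{assumption}

We say that the problem has \emph{radius} $R$ if
\begin{equation}\label{rad}
\|\theta-\theta_1\|\le R\,e^{f(\theta)/c}\qquad\text{for all }\theta\in\R^n .
\end{equation}
This asks only for logarithmic growth of $f$. It holds for some $R$ if $f$ is a nonnegative loss plus weight decay, or if $f$ is convex with a nonempty bounded set of minimizers.

\begin{theorem}[Survival of the energy]\label{thm1}
There is an absolute constant $\kappa>0$ with the following property. Suppose that Assumption \ref{asp} and (\ref{rad}) hold, that $f(\theta_1)\le c/2$, and that
\begin{equation}\label{thr}
\eta\le\kappa\min\left\{\frac1L,\ \frac{c}{\sigma^2\log(e+\sigma R/c)}\right\}.
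\end{equation}
Then, with probability at least $1-e^{-\kappa c/(\eta\sigma^2)}$, SGEA without the limiter satisfies $\min_ir_i^*\ge\sqrt c/4$ and, for all $T\ge1$,
\begin{equation}\label{rate}
\frac1T\sum_{t=1}^T\|\nabla f(\theta_t)\|^2\le12\Big(\frac c\eta+\sigma^2\log T\Big)\frac{\log(8T)}{\sqrt T}.
\end{equation}
\end{theorem}

\begin{remark}
(i) The learning rate does not depend on the horizon, and the bound does not involve $r_T$ or $n$. Neither $f$ nor $\nabla f$ has to be bounded.\\
(ii) Up to logarithms, the dependence on $T$ is that of SGD tuned for the horizon $T$ \cite{GL13}.
\end{remark}

We outline the argument here and give it in full in Appendix \ref{pf1}. The energy spent is proportional to the work $-\sum m_t^\top d_t$. A Lyapunov estimate bounds the work up to time $s$ by a multiple of $f(\theta_1)+\eta\sigma^2\log s$, which is affordable until $s=\exp(c/(20\eta\sigma^2))$. After that time we sum by parts:
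$$
-\sum_{t>s}\bar g_t^\top d_t=\sum_{t>s}\frac{(u_t+\zeta_t-\bar g_{t-1})^\top(\theta_t-\theta_1)}t+\text{boundary terms}.
$$
On the right the noise enters as a convergent martingale. The damping supplied by $b_tg_t$ makes $u_t$ of size about $t^{-1/4}$ on average, and (\ref{rad}) controls $\theta_t-\theta_1$. The work over the whole infinite future is therefore small.

\subsection{Optimality of the threshold}

\begin{theorem}[A barrier for all momentum rules]\label{thm2}
For each $p\in(0,1)$ there is $K=K(p)\ge1$ such that the following holds. Consider any energy method with $\eta_t\le c/\sigma^2$, and let $T$ and $R$ satisfy
\begin{equation}\label{bar}
\sigma^2\sum_{t=1}^T\eta_tV_t\ge Kc,\qquad R^2\ge KcS_T .
\end{equation}
There is a convex problem on $\R$ that satisfies Assumption \ref{asp} with $L=16c/R^2$, has radius $R$ and has $f(\theta_1)=c/2$, on which the method stalls. Precisely, with probability at least $1-p$ the iterates converge, and for all $t$,
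$$
|f'(\theta_t)|\ge c/R,\qquad f(\theta_t)-f^*\ge(1-p)(f(\theta_1)-f^*).
$$
If $\eta_t$ is constant, then on this event $r_t=O(e^{-a\sqrt t})$ for some $a>0$. For linear rules the problem depends only on $c$, $\sigma$ and $R$.
\end{theorem}

The problem is a long gentle slope with noise. The energy is spent on the noise before any estimator can detect the slope.

\begin{corollary}\label{cor1}
Let $\eta\le c/\sigma^2$ be constant.\\
(i) If $\eta\sigma^2\log(\sigma R/c)\ge Kc$, the conclusion of Theorem \ref{thm2} holds for every energy method.\\
(ii) For SGEM with a fixed $\beta\in[0,1)$, it holds on a single problem for all such $\eta$.
\end{corollary}
\begin{proof}
For (i), take $T=\lceil e^{Kc/(\eta\sigma^2)}\rceil$ and use $V_t\ge1/t$ and $2K\le e^K$. For (ii), the weights in (\ref{ema}) give $V_t\ge(1-\beta)/2$. Take $T=\lceil2Kc/(\eta\sigma^2(1-\beta))\rceil$ and $R=2Kc/(\sigma\sqrt{1-\beta})$.
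\end{proof}

Thus, for given $L,\sigma,c$ and large $R$, the best threshold over all energy methods is
$$
\eta^*\asymp\frac{c}{\sigma^2\log(\sigma R/c)},
$$
with absolute implied constants, and SGEA attains this order.

\subsection{Unconditional convergence with the limiter}
The limiter takes the method outside Definition \ref{def}. It removes the restrictions on both $\eta$ and $c$.

\begin{theorem}\label{thm3}
Suppose that Assumption \ref{asp} holds and that the problem has a finite radius. For every $\eta>0$ and $c>0$ for which (\ref{rad}) holds, SGEA with the limiter satisfies, almost surely,
$$
\min_ir_i^*>0\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\|\nabla f(\theta_t)\|^2=O\Big(\frac{\log^2T}{\sqrt T}\Big).
$$
\end{theorem}

The implied constant is random and depends on the problem. The algorithm uses none of $L,\sigma,R,T$. Since $\phi_t$ has a positive limit, the limiter lowers the learning rate only by a finite factor. If $f$ grows faster than logarithmically, then (\ref{rad}) holds for every $c$ with a suitable $R$.

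\begin{corollary}\label{cor2}
If in addition $f$ is convex or satisfies the Polyak--\L ojasiewicz inequality, then $f(\theta_t)\to f^*$ almost surely in Theorem \ref{thm3}, and with the stated probability in Theorem \ref{thm1}.
\end{corollary}

\subsection{SGEM with variable parameters}
Finally we return to SGEM, with its own normalizer $D_t=\tilde F_t$ and
$$
m_t=(1-\alpha_t)m_{t-1}+\alpha_tg_t .
$$
Call the schedules \emph{regular} if $\eta_t$ is nonincreasing and the memory $N_t=1/\alpha_t$ satisfies $N_1=1$ and $0\le N_{t+1}-N_t\le1$. The rule (\ref{ema}) has $N_t=(1-\beta^t)/(1-\beta)$ and is included. The relevant conditions are
\begin{equation}\label{rm}
\sum_t\eta_t=\infty,\qquad\sum_t\eta_t\alpha_t<\infty,\qquad\tau:=\sup_t\frac{\eta_t}{\alpha_t}<\infty .
\end{equation}

\begin{theorem}\label{thm4}
Consider regular schedules, and problems that satisfy Assumption \ref{asp}, $f(\theta;\xi)\le c$ and $f(\theta_1)\le c/2$.

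(i) If (\ref{rm}) holds and $\tau L\le1/24$, then with probability at least $1-12\sigma^2c^{-1}\sum_t\eta_t\alpha_t$,
$$
\min_ir_i^*\ge\frac{\sqrt c}2,\qquad\sum_t\eta_t\|\nabla f(\theta_t)\|^2\le9c,\qquad\nabla f(\theta_t)\to0 .
$$
(ii) If $\eta_1\le1$ and any condition in (\ref{rm}) fails, then for each $p\in(0,1)$ there is such a problem, with $n=L=\sigma=c=1$, on which the iterates converge to a nonstationary point with probability at least $1-p$.
\end{theorem}

\begin{remark}
Multiplying all $\eta_t$ by a small constant does not affect (\ref{rm}), and makes the probability in (i) close to one. So (\ref{rm}) characterizes the regular schedules that admit a threshold. It implies the conditions of \cite{RM51}, and also $\alpha_t\to0$. In particular, no nonincreasing learning rate repairs AEGD, or SGEM with a fixed $\beta$, on this class.
\end{remark}

\section{Conclusion}

An energy-stable method can run forever at a constant base learning rate under persistent noise, keep its energy, and drive the mean squared gradient to zero. The largest learning rate for which an energy method can guarantee this has order $c/(\sigma^2\log R)$. A running mean with a small correction attains this order, while a fixed exponential average has no threshold at all. An energy limiter removes the restriction on the learning rate.

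Our results are theoretical. We have not optimized the constants or tested SGEA numerically. We leave open the sharp constant in the threshold, and whether some momentum rule attains the same order with the normalizer $\tilde F_t$. We also do not know whether $\nabla f(\theta_t)\to0$ along the full SGEA sequence for every nonconvex objective covered by Theorem \ref{thm1}.

\appendix

\section{Proof of Theorem \ref{thm1}}\label{pf1}

The algorithms are invariant under the rescaling
$$
(f,\theta,r,\eta,L,R)\mapsto\Big(\frac fc,\frac{\sigma\theta}c,\frac r{\sqrt c},\frac{\sigma^2\eta}c,\frac{cL}{\sigma^2},\frac{\sigma R}c\Big),
$$
so we take $c=\sigma=1$ in all appendices. The estimates up to the end of Lemma \ref{lemB} hold for every $\eta>0$, with or without the limiter.

Let $\Gamma_t=\eta\phi_t\operatorname{diag}(r_{t+1})$ and $\|x\|_t^2=x^\top\Gamma_tx$. Then $d_t=-\Gamma_tm_t$ and $0\prec\Gamma_{t+1}\preceq\Gamma_t\preceq\eta I$. Define
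\begin{align*}
w_t&=\|m_t\|_t^2,& y_t&=(1-b_t)\|\bar g_t\|_t^2+b_t\|u_t\|_t^2,\\
B_T&=\sum_i(1-r_{T+1,i}),& H_T&=f(\theta_{T+1})+\frac T2\|\bar g_T\|_T^2,
\end{align*}
with $H_0=f(\theta_1)$. Let $W_T$ and $Y_T$ be the sums of $w_t$ and $y_t$ over $t\le T$. By (\ref{id}),
\begin{equation}\label{work}
\begin{gathered}
\sum_i(r_{t,i}-r_{t+1,i})=\tfrac12\phi_tw_t,\\
B_T\le\min\{n,\tfrac12W_T\},\qquad\sum_{t\le T}\|d_t\|^2\le2\eta B_T .
\end{gathered}
\end{equation}
Note that $b_t\le1/(2\sqrt t)$ and $\sum b_t^2\le1$. Since $m_t=(1-b_t)\bar g_t+b_tu_t+b_t\zeta_t$, convexity and the triangle inequality give
\begin{equation}\label{WY}
\sqrt{W_T}\le\sqrt{Y_T}+\sqrt\eta .
\end{equation}

We may also write $m_t=(1-k_t)\bar g_{t-1}+k_tg_t$ with $k_t=b_t+(1-b_t)/t$. Here $k_t\le\min\{1,2/\sqrt t\}$ and $\sum k_t^2\le6$. Since $f\ge0$, we have $\|u_t\|^2\le2Lf(\theta_t)\le2LH_{t-1}$. If $t\ge2$ and $\min_ir_{t,i}\ge\phi_t/4$, then $\Gamma_{t-1}\succeq\frac\eta4\phi_t^2I$, and so $\eta\phi_t^2\|\bar g_{t-1}\|^2\le8H_{t-1}/(t-1)$. Therefore, whenever $\min_ir_{t,i}\ge\phi_t/4$,
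\begin{equation}\label{ratio}
\frac{r_{t,i}}{r_{t+1,i}}\le1+\frac\eta2\phi_t^2\|m_t\|^2\le1+C(1+\eta+\eta L)\frac{1+H_{t-1}}t .
\end{equation}

\begin{lemma}\label{lemA}
Let $\epsilon,x>0$ and $\chi=e^{\sqrt\eta}$. With probability at least $1-e^{-2\epsilon x/(\chi\eta)}$, for all $T$,
$$
H_T+\big(\tfrac12-12\epsilon\big)Y_T\le f(\theta_1)+x+\eta LB_T+10\epsilon\eta+\frac{2\chi^2\eta^2}\epsilon+\eta\sum_{t\le T}\frac{\phi_t}t .
$$
\end{lemma}

\begin{proof}
From $d_t=-\Gamma_t(\bar g_t+b_t(g_t-\bar g_t))$ and $g_t=u_t+\zeta_t$ we get
$$
u_t^\top d_t\le-g_t^\top\Gamma_t\bar g_t-\frac{b_t}2\|u_t\|_t^2+\frac{b_t}2\|\bar g_t\|_t^2+\zeta_t^\top\Gamma_t(\bar g_t-b_tu_t).
$$
Since $g_t=t\bar g_t-(t-1)\bar g_{t-1}$ and $\Gamma_t$ is nonincreasing,
$$
g_t^\top\Gamma_t\bar g_t\ge\frac{t+1}2\|\bar g_t\|_t^2-\frac{t-1}2\|\bar g_{t-1}\|_{t-1}^2,
$$
where the last term is zero for $t=1$. Smoothness now yields
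$$
H_t-H_{t-1}\le-\tfrac12y_t+\tfrac L2\|d_t\|^2+\zeta_t^\top\Gamma_t(\bar g_t-b_tu_t).
$$

The matrix $\Gamma_t$ depends on $\zeta_t$. Let $\Gamma_t^0\preceq\eta I$ be the value it would take if $\zeta_t=0$, and put $z_t=\bar g_t-\zeta_t/t-b_tu_t$. Both are predictable. Setting $\zeta_t=0$ changes $m_t$ by at most $k_t$, and $s\mapsto\log(1+s^2)$ is $1$-Lipschitz. Hence the logarithms of corresponding diagonal entries of $\Gamma_t$ and $\Gamma_t^0$ differ by at most $\sqrt\eta\,k_t$. It follows that
$$
|\zeta_t^\top(\Gamma_t-\Gamma_t^0)z_t|\le\chi\eta k_t\|z_t\|_t,\qquad\|\Gamma_t^0z_t\|^2\le\chi\eta\|z_t\|_t^2 .
$$
With the martingale $M_T=\sum_{t\le T}\zeta_t^\top\Gamma_t^0z_t$, we obtain
\begin{equation}\label{step}
H_t-H_{t-1}\le-\frac{y_t}2+\frac L2\|d_t\|^2+M_t-M_{t-1}+\chi\eta k_t\|z_t\|_t+\frac{\eta\phi_t}t .
\end{equation}
Moreover,
\begin{equation}\label{z}
\|z_t\|_t^2\le3\|\bar g_t\|_t^2+3b_t^2\|u_t\|_t^2+3\eta/t^2,
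\end{equation}
so $Z_T:=\sum_{t\le T}\|z_t\|_t^2\le6Y_T+5\eta$.

By Hoeffding's lemma, $\exp(\lambda M_T-\frac{\lambda^2}2\sum_{t\le T}\|\Gamma_t^0z_t\|^2)$ is a supermartingale. Take $\lambda=2\epsilon/(\chi\eta)$. The maximal inequality shows that, with the stated probability, $M_T\le x+\epsilon Z_T$ for all $T$. Also
$$
\chi\eta\sum_{t\le T}k_t\|z_t\|_t\le\chi\eta\sqrt{6Z_T}\le\epsilon Z_T+2\chi^2\eta^2/\epsilon .
$$
Summing (\ref{step}) and using (\ref{work}) completes the proof.
\end{proof}

Put $\nu=1/20$ and $x_t=\theta_t-\theta_1$. For $A\ge1$, let $\mathcal G(A,T)$ be the statement that for all $1\le t\le T$,
$$
\Gamma_t\succeq(At^\nu)^{-1}I,\qquad H_t+Y_t\le At^\nu,\qquad\|x_{t+1}\|\le RAt^\nu .
$$

\begin{lemma}\label{lemB}
For each $A\ge1$ and each integer $s\ge1$, there is an event of probability at least $1-2s^{-1/2}$ on which, for every $T>s$,
$$
\mathcal G(A,T)\quad\Longrightarrow\quad W_T\le W_s+3\eta+C(1+R)A^2s^{-1/8}.
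$$
\end{lemma}

\begin{proof}
Consider the martingale
$$
\sum_{s<t\le T}t^{-1}\zeta_t^\top x_t\,\mathbf 1\{\|x_t\|\le RAt^\nu\}.
$$
Its variance is at most $2R^2A^2s^{2\nu-1}$. By Kolmogorov's inequality, with probability at least $1-2s^{-1/2}$ it never exceeds $RA^2s^{-1/8}$. We work on this event and assume $\mathcal G(A,T)$, so that all the indicators equal one.

We have $w_t=-\bar g_t^\top d_t+b_t(g_t-\bar g_t)^\top\Gamma_tm_t$ and
\begin{equation}\label{corr}
b_t^2\|g_t-\bar g_t\|_t^2\le3b_ty_t+3\eta b_t^2 .
\end{equation}
Young's inequality gives $w_t\le-2\bar g_t^\top d_t+3b_ty_t+3\eta b_t^2$. Split $(s,T]$ into blocks $(\ell,\min\{2\ell,T\}]$ with $\ell=s,2s,4s,\dots$. One block contributes at most $CA\ell^{\nu-1/2}$ to $\sum b_ty_t$. Hence
$$
W_T-W_s\le-2\sum_{s<t\le T}\bar g_t^\top d_t+CAs^{\nu-1/2}+3\eta .
$$
Since $\bar g_t-\bar g_{t-1}=(u_t+\zeta_t-\bar g_{t-1})/t$, summation by parts gives
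$$
-\sum_{s<t\le T}\bar g_t^\top d_t=\bar g_s^\top x_{s+1}-\bar g_T^\top x_{T+1}+\sum_{s<t\le T}\frac{(u_t+\zeta_t-\bar g_{t-1})^\top x_t}t .
$$
The terms with $\zeta_t$ have been bounded already. For $t\le T$, the statement $\mathcal G(A,T)$ implies
$$
\|\bar g_t\|\le\sqrt2At^{\nu-1/2},\qquad\sum_{j\le t}\|u_j\|^2\le\frac{At^\nu Y_t}{b_t}\le CA^2t^{1/2+3\nu}.
$$
By the first bound, the terms containing $\bar g$ add up to at most $CRA^2s^{2\nu-1/2}$. By the second and the Cauchy--Schwarz inequality, one block contributes to $\sum\|u_t\|\|x_t\|/t$ at most
$$
CRA\ell^{\nu-1}\cdot\ell^{1/2}\cdot A\ell^{1/4+3\nu/2}=CRA^2\ell^{-1/8}.
$$
Summing over the blocks proves the lemma.
\end{proof}

We now prove the theorem. Here $\phi_t=1$, and (\ref{thr}) implies $\eta\le\kappa$, $\eta L\le\kappa$ and $1+R\le e^{\kappa/\eta}$. Each step below holds once $\kappa$ is smaller than an absolute constant.

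Apply Lemma \ref{lemA} with $\epsilon=x=10^{-3}$. By (\ref{work}) and (\ref{WY}), $B_T\le Y_T+\eta$. Since $f(\theta_1)\le1/2$, on the event of that lemma
\begin{equation}\label{HY}
H_T+0.48\,Y_T\le0.51+\eta\log T\qquad\text{for all }T\ge1 .
\end{equation}
Let $s=\lceil e^{1/(20\eta)}\rceil$. Then $Y_s\le1.2$, and $W_s\le1.3$ by (\ref{WY}). By (\ref{rad}) and (\ref{HY}), $\|x_{t+1}\|\le Re^{H_t}\le2Rt^\eta$ for all $t$.

We prove by induction that $\min_ir_{T,i}\ge1/4$. This is true for $T=1$. If it holds for $T$, then (\ref{ratio}) and (\ref{HY}) give $\min_ir_{T+1,i}\ge1/C$. So $\mathcal G(A,T)$ holds with $A=C_0/\eta$, where $C_0$ is an absolute constant. On the event of Lemma \ref{lemB} for this $A$ and $s$, whether or not $T>s$,
$$
W_T\le1.3+3\eta+C\eta^{-2}e^{\kappa/\eta}e^{-1/(160\eta)}\le1.5 .
$$
Thus $B_T\le3/4$, and $\min_ir_{T+1,i}\ge1/4$.

Consequently $\frac\eta4b_T\sum_{t\le T}\|u_t\|^2\le Y_T\le3(1+\eta\log T)$, which is (\ref{rate}). The two events fail with total probability at most $e^{-1/(C\eta)}+2e^{-1/(40\eta)}\le e^{-\kappa/\eta}$. \qed

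\section{Proof of Theorem \ref{thm2}}\label{pf2}

\emph{The problem.}
Define $\varphi$ by $\varphi(0)=1/2$ and
$$
\varphi'(y)=\max\{-1,\min\{1,4y-3/2\}\}.
$$
It is convex, equals $1/2-y$ for $y\le1/8$, has minimum $1/4$, and satisfies $e^{\varphi(y)}\ge e^{|y|-1}\ge|y|$. Let $\xi=(\xi^1,\dots,\xi^7)$ be uniform on the unit sphere of $\R^7$. For $\delta\in[1/R,2/R]$ set
$$
f(x;\xi)=\varphi(\delta x)+\tfrac18(\xi^1\sin x+\xi^2\cos x),\qquad\theta_1=0 .
$$
This problem satisfies the stated hypotheses. On $\mathcal I=[-R/16,R/16]$ we have $f'=-\delta$ and $f(x;\xi)\le1$. Note that $R\ge K$, by (\ref{bar}) and $V_t\le1$.

We draw $\delta$ uniformly from $[1/R,2/R]$, independently of the samples. It suffices to prove the probability bound for this random $\delta$, since it then holds for some fixed $\delta$.

By rotation invariance, the $\zeta_t$ are independent of each other and of $\delta$, and $8\zeta_t$ has density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$. This density has Fisher information $\int_{-1}^115z^2\,dz=10$, so the density of $\zeta_t$ has Fisher information $640$. Put
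$$
e_t=\Phi_t(\zeta_1,\dots,\zeta_t),\qquad\mu_t=e_t-\delta,\qquad Q_t=\sum_{j\le t}\eta_j\min\{\mu_j^2,1\}.
$$
As long as $\theta_1,\dots,\theta_t\in\mathcal I$, equivariance gives $m_t=\mu_t$, and $D_t^2\le2$. Using $\log(1+x)\ge x/2$ on $[0,1]$, we then have
\begin{equation}\label{drain}
r_{t+1}\le\sqrt2\,e^{-Q_t/8}.
\end{equation}

\emph{The estimator is rarely small.}
We claim that for $0<\epsilon\le1$,
\begin{equation}\label{small}
\Prob(|\mu_t|\le\epsilon/R)\le2\epsilon,\qquad\Prob(|\mu_t|\le\epsilon\sqrt{V_t})\le26\epsilon .
\end{equation}
The first bound holds because $\delta$ is uniform and independent of $e_t$.

For the second, choose $h\in\R^t$ with $\|h\|^2=1/V_t$ and $\Phi_t(\zeta+\lambda h)=\Phi_t(\zeta)+\lambda$ for all $\lambda\in\R$. We can take $h_j=a_{t,j}/V_t$ for a linear rule, and $h_j=1$ otherwise. Let $\rho$ be the joint density of $\zeta=(\zeta_1,\dots,\zeta_t)$. For $\lambda>0$, the total variation distance between $\zeta$ and $\zeta+\lambda h$ is at most
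$$
\frac\lambda2\int|h^\top\nabla\rho|\le\frac\lambda2\sqrt{640}\,\|h\|\le\frac{13\lambda}{\sqrt{V_t}} .
$$
Therefore, for every $x$,
$$
\Prob(x-\lambda<e_t\le x)=\Prob(e_t\le x)-\Prob(e_t+\lambda\le x)\le13\lambda/\sqrt{V_t}.
$$
This proves (\ref{small}).

For a linear rule, $e_t$ has a symmetric log-concave density, which is nonincreasing on $[0,\infty)$. Then (\ref{small}) also holds for the fixed value $\delta=1/R$, and no randomization is needed.

Markov's inequality gives the following fact. If $0<s_j\le1$ and $\Prob(|\mu_j|\le s_j)\le q$ for $j\le t$, then with probability at least $1-2q$ the indices with $|\mu_j|\le s_j$ carry at most half of $\sum_{j\le t}\eta_js_j^2$. In that case $Q_t\ge\frac12\sum_{j\le t}\eta_js_j^2$.

Let $t_k$ be the first $t$ with $S_t\ge4^kR^2$, or $\infty$ if there is none. Then $S_{t_k}\le2\cdot4^kR^2$. Apply the fact at time $T$ with $s_j=\epsilon\sqrt{V_j}$ and $\epsilon=p/104$. Apply it also at each finite $t_k$ with $s_j=2^{-k/2}/R$. For any integer $J\ge1$, with probability at least $1-p/2-14\cdot2^{-J/2}$,
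\begin{equation}\label{Q}
Q_T\ge\epsilon^2K/2,\qquad Q_{t_k}\ge2^{k-1}\quad\text{for all $k\ge J$ with $t_k<\infty$}.
\end{equation}

\emph{The path is short.}
Assume (\ref{Q}). Apply (\ref{len}) and (\ref{drain}) on the blocks $[1,T]$, $(T,t_J]$ and $(t_k,t_{k+1}]$ for $k\ge J$. The length of the path, up to and including a first step out of $\mathcal I$, is at most
$$
R\Big(\sqrt{2/K}+2^{J+1}e^{-\epsilon^2K/16}+\sum_{k\ge J}2^{k+2}e^{-2^k/16}\Big).
$$
Choose $J$ and then $K$, depending only on $p$, so that $14\cdot2^{-J/2}\le p/2$ and this length is at most $pR/16$.

The path then never leaves $\mathcal I$, and it converges. Along it $|f'|=\delta\ge1/R$, and $f$ decreases by at most $p/8$, whereas $f(\theta_1)-f^*=1/4$. Finally, (\ref{drain}) and (\ref{Q}) give $r_{t+1}\le\sqrt2\exp(-\sqrt{S_t}/(32R))$ for $t\ge t_J$. \qed

\section{Proof of Theorem \ref{thm3} and Corollary \ref{cor2}}

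Apply Lemma \ref{lemA} with $\epsilon=1/48$ and $x=1,2,\dots$, and use $B_T\le n$. Almost surely there is a finite $X$ such that
\begin{equation}\label{as}
H_T+\tfrac14Y_T\le X+\eta\sum_{t\le T}\phi_t/t\qquad\text{for all }T .
\end{equation}
With the limiter we always have $\min_ir_{t,i}\ge\phi_t/4$. By (\ref{ratio}) and (\ref{as}), the ratios $r_{t,i}/r_{t+1,i}$ have a finite bound $X'$, which also bounds $\phi_t/\phi_{t+1}$. By (\ref{work}), $\phi_t-\phi_{t+1}\le2\phi_tw_t$. Hence $\log(\phi_t/\phi_{t+1})\le2X'w_t$, and
\begin{equation}\label{phi}
\phi_{T+1}\ge e^{-2X'W_T}.
\end{equation}

Suppose that $\phi_t\to0$. Then $H_T$, $Y_T$ and $W_T$ are $o(\log T)$, by (\ref{as}) and (\ref{WY}). From (\ref{phi}) and (\ref{rad}),
$$
\Gamma_T\succeq\tfrac\eta4\phi_{T+1}^2I\succeq T^{-o(1)}I,\qquad\|x_{T+1}\|\le RT^{o(1)} .
$$
So for some integer $A$, the statement $\mathcal G(A,T)$ holds for all $T$. Almost surely, for each integer $A$ the event of Lemma \ref{lemB} occurs for some $s$. Therefore $\sup_TW_T<\infty$, which contradicts (\ref{phi}) and $\phi_t\to0$.

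Thus the nonincreasing sequence $\phi_t$ has a positive limit almost surely. This gives $\min_ir_i^*>0$, and $\Gamma_t\succeq\gamma I$ for some random $\gamma>0$. The rate follows from $\gamma b_T\sum_{t\le T}\|u_t\|^2\le Y_T=O(\log T)$. \qed

For the corollary, note that in both theorems $\Gamma_t\succeq\gamma I$, $Y_T=O(\log T)$ and $\sum w_t<\infty$ on the event in question. Hence $\sum b_ty_t<\infty$. By (\ref{corr}), $\sum\|\bar g_t\|^2<\infty$, and by (\ref{z}), $\sum\|z_t\|_t^2<\infty$. The martingale $M_T$ thus has finite predictable variation, and converges almost surely on this event. Summing (\ref{step}) gives
$$
H_T\le H_s+\eta\log(T/s)+o(1)\qquad(s\to\infty),
$$
uniformly in $T\ge s$.

Fix $\epsilon\in(0,1)$. The average of $s\|\bar g_s\|^2+\|u_{s+1}\|^2$ over $(1-\epsilon)T\le s\le T$ tends to zero. Choose $s=s(T)$ in this range to minimize that quantity. Then $f(\theta_{s+1})\to f^*$. This is immediate under the Polyak--\L ojasiewicz inequality. A convex $f$ satisfying (\ref{rad}) grows at least linearly, so $f-f^*\le C_f\|\nabla f\|(1+f-f^*)$ for some constant $C_f$, and the same conclusion holds. Hence $H_s\to f^*$, and $\limsup H_T\le f^*-\eta\log(1-\epsilon)$. Now let $\epsilon\to0$. \qed

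\section{Proof of Theorem \ref{thm4}}\label{pf4}

In this appendix $1\le D_t\le\sqrt2$.

\subsection*{Sufficiency}
Write $m_t=u_t+e_t+\ell_t$, where $e_t=(1-\alpha_t)e_{t-1}+\alpha_t\zeta_t$. Then $\ell_1=0$ and
$$
\ell_{t+1}=(1-\alpha_{t+1})(\ell_t+u_t-u_{t+1}).
$$
Regularity gives $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$, so $\E\|e_t\|^2\le\alpha_t$ by induction. Thus $Z:=\sum\eta_t\|e_t\|^2\le1/12$ with the stated probability. We work on this event.

Let $W_T=-\sum_{t\le T}m_t^\top d_t$ and $P_T=\sum_{t\le T}\|d_t\|^2/\eta_t$. By (\ref{id}),
$$
2\sum_i(r_{1,i}-r_{T+1,i})\le W_T,\qquad P_T\le\sqrt2\,W_T .
$$
Convexity and $N_{t+1}-1\le N_t$ give
$$
\|\ell_{t+1}\|^2\le(1-\alpha_{t+1})\|\ell_t\|^2+N_tL^2\|d_t\|^2 .
$$
Summing, and using $\eta_t\le\tau\alpha_t\le2\tau\alpha_{t+1}$, we find $\sum_{t\le T}\eta_t\|\ell_t\|^2\le2L^2\tau^2P_T$. Smoothness and the Cauchy--Schwarz inequality now yield
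$$
W_T\le f(\theta_1)+\sqrt{ZP_T}+2L\tau P_T\le\tfrac12+2\sqrt2\,Z+\tfrac14W_T .
$$
So $W_T\le1$ and $r_{t,i}\ge1/2$. It follows that $\sum\eta_t\|m_t\|^2\le2\sqrt2$, and then $\sum\eta_t\|u_t\|^2\le9$. Finally,
$$
\sum_t\big|\|u_{t+1}\|^2-\|u_t\|^2\big|\le\sum_t\big(2L\|u_t\|\|d_t\|+L^2\|d_t\|^2\big)<\infty .
$$
Hence $\|u_t\|$ converges, and the limit is zero because $\sum\eta_t=\infty$.

\subsection*{Necessity of the first two conditions}
Use the problem of Appendix \ref{pf2} with $R$ large, and flatten $\varphi$ outside $[-1/8,1/8]$ so that its values lie in $[1/4,3/4]$. This does not change the problem on $\mathcal I$.

If $\sum\eta_t<\infty$, then by (\ref{len}) the iterates converge inside $\mathcal I$. If $\sum\eta_t\alpha_t=\infty$, note that $V_t=(1-\alpha_t)^2V_{t-1}+\alpha_t^2\ge\alpha_t/2$ by induction. So (\ref{bar}) holds for some $T$ and all large $R$, and the proof of Theorem \ref{thm2} applies.

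\subsection*{Necessity of the third condition}
Assume $\sup_t\eta_tN_t=\infty$. We build a periodic landscape on which the normalizer accelerates the iterates, followed by a slope on which they stall.

\emph{Step 1: the periodic landscape.}
Let $f_0(x)=\frac38+\frac18\cos x$ and $f_0(x;\xi)=f_0(x)+\xi\psi(x)$, where $\xi$ is a uniform sign. Take $\psi\not\equiv0$ smooth and $2\pi$-periodic, zero on $[0,\pi]$, with $|\psi|,|\psi'|\le1/8$. Define
$$
\omega(x)=\E\big[(1+f_0(x;\xi))^{-1/2}\big],\qquad U(x)=\int_0^x\frac{f_0'}{\omega}.
$$
Where $\psi=0$ we have $1/\omega=\sqrt{1+f_0}$. Elsewhere $f_0'>0$, and $1/\omega<\sqrt{1+f_0}$ by strict convexity. Therefore $U(x+2\pi)=U(x)-\Delta$ for some $\Delta>0$.

Fix $x_0\in(0,1)$ with $U(x_0)>-\Delta$. Then $U(x)<U(x_0)$ for all $x>x_0$. Fix an integer $J$ so large that $\bar q=\sqrt{(J-1)\Delta/2}$ satisfies $\sqrt2/(1+\bar q^2/180)\le1/50$. Put $X=2\pi J+\pi/2$.

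\emph{Step 2: a time window.}
Choose times $t_1$ for which
$$
A:=\eta_{t_1}N_{t_1}=\max_{t\le t_1}\eta_tN_t\to\infty .
$$
Set $N=N_{t_1}\ge A$ and $M=N/\sqrt A$. For $t_1-N/2\le t\le t_1$, regularity gives
$$
N/2\le N_t\le N,\qquad A/N\le\eta_t\le2A/N .
$$
The interval $[t_1-2N/5,t_1-N/5]$ contains a growing number of disjoint integer intervals of length $\lfloor A^{1/4}M\rfloor$. Since $\eta_t$ is monotone, we can choose one of them, with left endpoint $t_0$, on which $\eta_t/\eta_{t_0}\to1$ uniformly. On it we also have $N_t/N_{t_0}\to1$.

\emph{Step 3: the initial point.}
There is no noise on $[0,\pi]$. If the loss is temporarily made constant beyond $\pi$, the iterates started in $[0,x_0]$ are nondecreasing and depend continuously on $\theta_1$. They remain at $0$ if $\theta_1=0$. So some $\theta_1\in[0,x_0]$ gives $\theta_{t_0}=x_0$, and the temporary change does not affect this trajectory up to time $t_0$.

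Before $t_0$ we have $-1/8\le m_t\le0$, so $r_{t_0}\ge15/16$ by (\ref{id}). Put $q_t=-\sqrt A\,m_t$. For $t_1-N/2\le t\le t_1$ the algorithm reads
\begin{equation}\label{euler}
\begin{gathered}
q_t=q_{t-1}-\frac1M\frac N{N_t}\Big(g_t+\frac{q_{t-1}}{\sqrt A}\Big),\qquad
d_t=\frac1M\frac{N\eta_t}A\frac{r_{t+1}q_t}{D_t},\\
1+\frac{q_t^2}{4N}\le\frac{r_t}{r_{t+1}}\le1+\frac{q_t^2}N .
\end{gathered}
\end{equation}
During the $\lfloor M\rfloor$ steps before $t_0$, the value $q_t$ changes by at most $1/4$, and the iterate moves by at most $1$. Hence $0\le q_{t_0-1}\le C$.

\emph{Step 4: acceleration.}
Pass to a subsequence along which $(N/N_{t_0},N\eta_{t_0}r_{t_0}/A,q_{t_0-1})$ converges to $(\lambda_1,\lambda_2,q_*)$. Then $\lambda_1\in[1,2]$ and $\lambda_2\in[1/2,3]$.

For $t-t_0=O(M)$, the values $q_t$ are bounded and $r_t/r_{t_0}\to1$. So (\ref{euler}) is the Euler scheme with step $1/M$ for
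$$
\dot q=-\lambda_1f_0'(x),\qquad\dot x=\lambda_2\omega(x)q,\qquad(x,q)(0)=(x_0,q_*),
$$
up to errors $o(1/M)$ per step and martingale increments of size $O(1/M)$. By the inequalities of Kolmogorov and Gronwall, the scheme converges to this solution in probability, uniformly on bounded time intervals.

The system conserves $\frac{\lambda_2}{2\lambda_1}q^2+U(x)$, and $\dot q(0)>0$. Hence $q$ stays positive for positive times, $x$ passes $X$ in finite time, and $q^2\ge\frac23(J-1)\Delta$ once $x\ge2\pi J$. Fix $A$ large. With probability at least $1-p$, the first time $t_2$ with $\theta_{t_2}\ge X$ satisfies
$$
t_0<t_2\le t_1-N/5,\qquad q_{t_2-1}\ge\bar q .
$$
This event does not depend on the loss to the right of $X$.

\emph{Step 5: stalling.}
To the right of $X$ remove the noise and redefine $f$ as follows, with $\delta>0$ small. Let $f'$ rise from $-1/8$ to $-\delta$ with slope $1/8$, stay equal to $-\delta$ up to $X+1/(8\delta)$, and then rise with slope $1/8$ to zero, where it remains. The resulting problem satisfies the hypotheses of the theorem.

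On the event of Step 4, the iterates move to the right from time $t_2$ on, and $g_t\le0$. Thus $q_t\ge(1-2/N)q_{t-1}$ for $t_2\le t\le t_1$, which gives $q_t\ge\bar q/3$ on this range. The range contains at least $N/5$ steps, so by (\ref{euler})
$$
r_{t_1+1}\le\frac{\sqrt2}{1+\bar q^2/180}\le\frac1{50}.
$$
Choose $\delta\le\bar q/(3\sqrt A)$ so small that $1+\sqrt{2S_{t_1}}\le1/(16\delta)$. Then $m_{t_1}\le-\delta$, and $\theta_{t_1+1}\le1/(16\delta)$ by (\ref{len}). From then on, while $\theta_t\le X+1/(8\delta)$, we have $g_t\le-\delta$ and hence $m_t\le-\delta$. By (\ref{id}),
$$
d_t\le2\sqrt2\,(r_t-r_{t+1})/\delta .
$$
These steps add up to at most $2\sqrt2/(50\delta)<1/(16\delta)$. The iterates therefore converge to a point of $[X,X+1/(8\delta)]$, where $f'\le-\delta$. \qed

\end{document}
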